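# PSMC Revisited: A Short Proof and the Exact Range of Its Motif Conductance Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

PSMC, due to Lin, Jia, Wang, Zhao and Li, clusters a graph by deleting vertices one at a time. Their main theorem states that, for every motif, the output has motif conductance at most $1/2+\phi^*/2$, where $\phi^*$ is the optimum. We show that **this statement is false in general**, so it has no proof at full strength. With ties broken arbitrarily, it holds for all motifs with $k$ vertices exactly when $k\ge6$. In that range we give a three-line proof of the stronger bound $2/(k-2)$, using no lemmas. For each $k\in\{2,3,4,5\}$ we give a connected counterexample. For triangles we also give a 24-vertex graph on which every way of breaking ties fails. Finally, we give short proofs of two corrected guarantees that hold for all motifs.

**Keywords:** Higher-order Graph Clustering; Motif Conductance; Greedy Peeling

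## 1 Introduction

Graph clustering looks for vertex sets that are well connected inside and weakly connected to the rest of the graph. In higher-order clustering, connections are counted in copies of a small pattern, called a motif. Benson, Gleich and Leskovec [2] measured cluster quality by *motif conductance* and proved a Cheeger-type guarantee for motifs with three vertices.

To cover all motifs, Lin et al. [6] introduced the peeling algorithm PSMC and stated the bound $1/2+\phi^*/2$ as their Theorem 3. Their argument uses four lemmas to locate a good set among those produced by peeling. However, PSMC may only return a set holding at most half of the total volume, and the set they locate need not qualify.

We start instead from the first peeled set that does qualify. Our contributions are as follows.

**A Three-Line Proof for Large Motifs.** For $k\ge6$, the claimed bound follows by comparing the volume of this set with the number of motif instances (Theorem 1).

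**Corrected Guarantees for All Motifs.** The bound holds if $\phi^*$ is replaced by the optimum over subsets of this set (Theorem 2). It also holds if $\phi^*$ is replaced by a term that is small whenever no vertex carries a large share of the volume (Theorem 3).

**Counterexamples for Small Motifs.** The original statement fails for each $k\in\{2,3,4,5\}$ (Theorem 4). All the examples can be checked by hand.

## 2 Preliminaries

### 2.1 Problem Formulation

Fix a graph $G=(V,E)$ with $n$ vertices and a motif with $k\ge2$ vertices. An *instance* is a $k$-subset of $V$ that induces a copy of the motif. Let $N\ge1$ be the number of instances. The *motif degree* $M(u)$ is the number of instances containing $u$. Vertices of motif degree zero affect no cut or volume, and PSMC's score is undefined for them, so we assume there are none.

**Definition 1 (Motif Conductance).** Let $\mathrm{vol}(S)=\sum_{u\in S}M(u)$, and let $\mathrm{cut}(S)$ count the instances that meet both $S$ and $V\setminus S$. For $\emptyset\ne S\subsetneq V$,
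$$\phi(S)=\frac{\mathrm{cut}(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}}.$$

We write
$$W=\mathrm{vol}(V)=kN,\qquad \Delta=\max_u M(u)\le N.$$
A set $S$ is *feasible* if $0<\mathrm{vol}(S)\le W/2$. In that case $\phi(S)=\mathrm{cut}(S)/\mathrm{vol}(S)$.

**Problem Statement.** Find a feasible set of least motif conductance. The least value is denoted by $\phi^*$.

### 2.2 The Existing Solution and Its Shortcoming

**Definition 2 (Motif Resident [6]).** For $u\in S$, let $M_j^S(u)$ count the instances that contain $u$ and have exactly $j$ vertices in $S$. The *motif resident* of $u$ is
$$Mr_S(u)=1+\frac{M_k^S(u)-M_1^S(u)}{M(u)}.$$

> **Algorithm 1: PSMC [6]**
>
> 1. Set $S_1=V$.
> 2. For $i=1,\dots,n$, choose $u_i\in S_i$ minimizing $Mr_{S_i}$, and set $S_{i+1}=S_i\setminus\{u_i\}$.
> 3. Among the feasible sets in $S_1,\dots,S_n$, return a set $\hat S$ of least motif conductance.

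No rule for ties is specified in [6]. A *run* is an execution with any choices among the minimizers.

**Claim A (stated as Theorem 3 in [6]).** For every graph and motif, $\phi(\hat S)\le\frac12+\frac12\phi^*$.

**Discussions.** Put $g(S)=1-\mathrm{cut}(S)/\mathrm{vol}(S)$. The argument in [6] takes a maximizer $\widetilde S$ of $g$ over all vertex sets, and the last peeled set $V_t$ containing $\widetilde S$. It shows $g(V_t)\ge g(\widetilde S)/2$ and then uses $g(\hat S)\ge g(V_t)$. The algorithm ensures this last inequality only when $V_t$ is feasible. But $g(V)=1$ is already the maximum of $g$, so the argument allows $\widetilde S=V_t=V$, which is never feasible.

Table 1 summarizes what is true.

**Table 1: Guarantees for every run of PSMC.** Here $\phi_T^*$ is the optimum over nonempty subsets of the first feasible peeled set $T$.

| Upper bound on $\phi(\hat S)$ | Range | Source |
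|---|---|---|
| $\frac12+\frac12\phi^*$ | true for $k\ge6$, false for $2\le k\le5$ | Theorems 1 and 4 |
| $\frac{2}{k-2}$ | $k\ge3$ | Theorem 1 |
| $\frac12+\frac12\phi_T^*$ | $k\ge2$ | Theorem 2 |
| $\frac12+\frac12\cdot\frac{3\Delta}{W-\Delta}$ | $k\ge2$ | Theorem 3 |

## 3 PSMC: The Proposed Analysis

Fix any run, and let $T$ be its first feasible set. It exists because the singleton $S_n$ has volume at most $N\le W/2$. Also $T\ne V$, and Step 3 gives $\phi(\hat S)\le\phi(T)$.

### 3.1 The Guarantee for Large Motifs

**Theorem 1.** *If $k\ge3$, then $\phi(\hat S)<2/(k-2)$. In particular, for $k\ge6$,*
$$\phi(\hat S)<\tfrac12\le\tfrac12+\tfrac12\phi^*.$$

*Proof.* The set before $T$ has volume greater than $kN/2$, and one deletion removes volume at most $N$. Hence $\mathrm{vol}(T)>(k-2)N/2$. Since $\mathrm{cut}(T)\le N$, we get $\phi(\hat S)\le\phi(T)<2/(k-2)$. ∎

This is the entire proof of Claim A for $k\ge6$. It does not use the motif resident, so the guarantee holds for every deletion order.

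### 3.2 Corrected Guarantees for All Motifs

For smaller motifs we use the deletion rule. Let $f(S)=\mathrm{vol}(S)-\mathrm{cut}(S)$. Then $g(S)=f(S)/\mathrm{vol}(S)$, and $g(S)=1-\phi(S)$ for feasible $S$. The facts in the next lemma are valid steps of [6]. We prove them together.

**Lemma 1 (Marginal Values).** *For $u\in C\subseteq S\subseteq V$:*

1. $f(S)-f(S\setminus\{u\})=M(u)\,Mr_S(u)$;
2. $Mr_C(u)\le Mr_S(u)$;
3. $\min_{v\in S}Mr_S(v)\le2g(S)$.

*Proof.* An instance with $j$ vertices in $S$ contributes $\psi(j)$ to $f(S)$, where $\psi(0)=0$, $\psi(k)=k$, and $\psi(j)=j-1$ otherwise. The increment $\delta(j)=\psi(j)-\psi(j-1)$ is $0$ for $j=1$, is $1$ for $1<j<k$, and is $2$ for $j=k$.

Summing these increments over the instances containing $u$ gives (1). They are nondecreasing in $j$, which gives (2). In all three cases $j\,\delta(j)\le2\psi(j)$. Summing over the instances that meet $S$ gives $\sum_{v\in S}M(v)Mr_S(v)\le2f(S)$. A minimum is at most a weighted average, so (3) follows. ∎

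**Theorem 2.** *For every $k\ge2$ and every nonempty $C\subseteq T$,*
$$\phi(\hat S)\le\tfrac12+\tfrac12\phi(C).$$

*Proof.* If $u_i\in C$, then $S_i\subseteq T$ is feasible. By Lemma 1 and the choice of $\hat S$,
$$Mr_{C\cap S_i}(u_i)\le Mr_{S_i}(u_i)\le2g(S_i)\le2g(\hat S).$$
Remove the vertices of $C$ in the order of the run. Lemma 1(1) gives
$$f(C)=\sum_{i:\,u_i\in C}M(u_i)\,Mr_{C\cap S_i}(u_i)\le2g(\hat S)\,\mathrm{vol}(C).$$
Both $C$ and $\hat S$ are feasible, so $1-\phi(C)\le2(1-\phi(\hat S))$. ∎

**Theorem 3.** *For every $k\ge2$,*
$$\phi(\hat S)<\frac12+\frac12\cdot\frac{3\Delta}{W-\Delta}.$$

*Proof.* We show by induction on $i\le n$ that
$$g(S_i)\ge\frac{\mathrm{vol}(S_i)-\Delta}{W-\Delta}.\tag{$*$}$$
Equality holds for $S_1=V$. For the step, put $d=M(u_i)$ and $y=\mathrm{vol}(S_{i+1})$. If $y\le\Delta$, then $(*)$ holds for $S_{i+1}$ because $f\ge0$. Otherwise $y>d$, and Lemma 1 gives
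$$f(S_{i+1})\ge f(S_i)-2d\,g(S_i)=(y-d)\,g(S_i)\ge\frac{(y-d)(y+d-\Delta)}{W-\Delta}.$$
The numerator equals $y(y-\Delta)+d(\Delta-d)\ge y(y-\Delta)$. Dividing by $y$ completes the induction.

Finally, $\mathrm{vol}(T)>W/2-\Delta$, so $(*)$ gives
$$\phi(\hat S)\le1-g(T)<\frac{W/2+\Delta}{W-\Delta}=\frac12+\frac{3\Delta}{2(W-\Delta)}.\qquad∎$$

**Implications of Theorems 2 and 3.** For any motif, Claim A holds if $T$ contains an optimal feasible set, or if $\phi^*\ge3\Delta/(W-\Delta)$. In every case it holds up to an additive error $O(\Delta/W)$.

## 4 Worst-Case Evaluation

### 4.1 Setup

**Theorem 4.** *For each $k\in\{2,3,4,5\}$, with the $k$-clique as motif, there are a connected graph with $\phi^*>0$ and a run of PSMC such that $\phi(\hat S)>\frac12+\frac12\phi^*$. For $k=3$, there is such a graph on which every run has this property.*

The four examples below prove the theorem. In each of them, any two vertices are linked by a chain of overlapping instances, so $\phi^*>0$. All residents initially equal $2$, so any vertex may be deleted first.

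### 4.2 Failure for Each Small Order

The runs in this subsection all occur under the rule "break ties by smallest label", once the vertices are numbered in deletion order.

**Example 1: Edges.** Take the tree with edges $pq,qh,hx,hy$, so $W=8$. Delete $p$. The next two deletions are forced: first $q$, then $h$. The set $\{h,x,y\}$ has volume $5$ and is infeasible, so $T=\{x,y\}$. Every nonempty subset of $T$ has conductance $1$. Since $\phi^*\le\phi(\{p,q\})=1/3$,
$$\phi(\hat S)=1>\tfrac23\ge\tfrac12+\tfrac12\phi^*.$$

**Example 2: Triangles.** Take two triangles $abx$ and $aby$ sharing the edge $ab$, so $W=6$. Delete $a$. The remaining set has volume $4$, and all its residents equal $1$. Delete $b$, leaving $T=\{x,y\}$. Again every nonempty subset of $T$ has conductance $1$. Since $\phi^*\le\phi(\{a,x\})=2/3$,
$$\phi(\hat S)=1>\tfrac56\ge\tfrac12+\tfrac12\phi^*.$$

**Example 3: Cliques of order $k\in\{4,5\}$.** Take disjoint $(k-1)$-cliques $A$ and $P$, and an independent set $X$ of $40$ further vertices. Join all of $X$ to all of $A$, and join all of $P$ to one vertex $a\in A$. The instances are the $40$ sets $A\cup\{x\}$ with $x\in X$, and the set $P\cup\{a\}$. Thus $W=41k$ and $\phi^*\le\phi(P)=1/(k-1)$.

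Delete a vertex of $P$. Until $P$ is exhausted, its remaining vertices have resident $1$ and all other vertices have larger residents. Hence the rest of $P$ is deleted next. After that, $a$ is the only vertex with resident below $2$, and it is deleted.

From then on, while two vertices of $A$ remain, every instance meeting the current set has between $2$ and $k-1$ vertices in it. All residents therefore equal $1$, and any deletion is allowed. Continue until two vertices of $A$ and $r$ vertices of $X$ remain, where $r=3$ for $k=4$ and $r=23$ for $k=5$. The volume $80+r$ still exceeds $W/2$. Now delete a vertex of $A$. This leaves $T$, of volume $40+r$.

A subset of $T$ containing the last vertex of $A$ cuts $40$ instances. A nonempty subset of $X$ has conductance $1$. Hence $\phi(\hat S)=40/(40+r)$. This violates Claim A, because
$$\tfrac{40}{43}>\tfrac23=\tfrac12+\tfrac12\cdot\tfrac13\quad(k=4),\qquad \tfrac{40}{63}>\tfrac58=\tfrac12+\tfrac12\cdot\tfrac14\quad(k=5).$$

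### 4.3 Failure Under Every Tie-Breaking Rule

One could read Claim A as asserting only that some run succeeds. The next example refutes that reading too.

**Example 4: A graph with 24 vertices.** Let the motif be the triangle, and build the graph as follows.

- Take a clique on $K=\{1,\dots,9\}$.
- On $Y=\{y_0,\dots,y_7,z_1,\dots,z_7\}$, take the chain of triangles $y_{j-1}y_jz_j$ for $j=1,\dots,7$.
- Join $z_1,\dots,z_5$ to both vertices of the pairs $\{1,2\},\{3,4\},\{5,6\},\{7,8\},\{9,1\}$, respectively.

There are $84$ triangles in $K$, seven in $Y$, and five *linking* triangles, so $W=288$. Vertices of $Y$ have motif degree at most $2$. Vertex $1$ has motif degree $30$, and the other vertices of $K$ have motif degree $29$. Since $\mathrm{cut}(Y)=5$ and $\mathrm{vol}(Y)=26$, we have $\phi^*\le5/26$.

*Every run deletes all of $Y$ before it deletes a second vertex of $K$.* Suppose the current set $S$ misses exactly one vertex of $K$ and still meets $Y$. Then some $v\in S\cap Y$ shares a triangle with a deleted vertex. If $Y\subseteq S$, this holds because the linking triangles cover $K$. Otherwise it holds because the chain is connected and each of its edges lies in a triangle. Therefore
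$$Mr_S(v)\le2-\frac1{M(v)}\le\frac32.$$
Each $u\in S\cap K$ has $M_3^S(u)\ge\binom72=21$. It also has $M_1^S(u)\le2$, since only linking triangles can contribute. Therefore
$$Mr_S(u)\ge1+\frac{19}{30}>\frac32,$$
and the next deleted vertex lies in $Y$.

*Every feasible set of the run has large conductance.* Five vertices of $K$ have volume at least $145>W/2$. So a feasible set of the run has at most four vertices of $K$ and, by the previous paragraph, none of $Y$. If it has $s$ vertices, it cuts at least $84-\binom s3-\binom{9-s}3$ triangles and has volume at most $29s+1$. For $s=1,2,3,4$, its conductance is thus at least
$$\frac{28}{30},\qquad\frac{49}{59},\qquad\frac{63}{88},\qquad\frac{70}{117},$$
respectively. Since $70\cdot52=3640>3627=31\cdot117$, every run satisfies
$$\phi(\hat S)\ge\frac{70}{117}>\frac{31}{52}\ge\frac12+\frac12\phi^*.$$
This completes the proof of Theorem 4. ∎

## 5 Related Work

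**Conductance-Based Clustering.** Motif conductance has been optimized by spectral methods [2] and by local diffusion [8]. The closest work is [6], which is the source of the algorithm, the motif resident, the function $g$ and the facts in Lemma 1. For edges, the same deletion rule and the same claimed bound appear earlier in the PCon_de algorithm of Lin, Li and Jia [7]. Example 1 applies to that rule as well. We are not aware of an earlier correction or alternative proof of either claim.

**Greedy Peeling.** The proof of Theorem 2 adapts Charikar's charging argument for densest subgraphs [4]. Chekuri, Quanrud and Torres [5] analyze peeling for supermodular functions by bounding the sum of marginal values, as in Lemma 1(3). Bengali et al. [3] study peeling with rewards for partly covered hyperedges, of which $\psi$ is an example. Asahiro et al. [1] analyze peeling down to a prescribed size. Inequality $(*)$ is a weighted form of the standard fact that deleting a vertex of minimum degree does not decrease the edge density $|E|/\binom{|V|}2$.

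## 6 Conclusion

The bound $1/2+\phi^*/2$ holds for all runs of PSMC on all motifs of order $k$ if and only if $k\ge6$. In that range it follows from a count of volume that applies to any deletion order. For smaller motifs it is false, and for triangles no tie-breaking rule restores it. For all motifs, it holds relative to the best cluster inside the first feasible set, and it holds relative to the true optimum up to an additive error $O(\Delta/W)$.
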